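\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\OSF}{\mathrm{OSF}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title[Extreme values of asymptotic condition numbers]{Asymptotic condition numbers for real linear ordinary differential equations: exact extreme values in the generic case and bounds for every matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

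\begin{abstract}
We study the long-time relative condition number of $y_0\mapsto \e^{tA}y_0$, for a real matrix $A$ and an initial value that excites the dominant modes. When these modes come from one complex conjugate pair, with a single longest Jordan chain, the asymptotic condition number is a constant times a periodic oscillating term. For the Euclidean norm, Maset proved that the maximum and the minimum of this term are monotonic functions of an angle, and evaluated them at the two end angles. We evaluate them at every angle, by means of one quartic equation, and we find the angle at which the minimum changes form. For the same matrices and an arbitrary norm, we express both extreme values through support functions of planar sets, and we derive optimal bounds. For an arbitrary real matrix and an arbitrary norm, we define the oscillating term and determine its supremum and infimum over all times and initial values. We also show that its geometric mean in time lies between $2^{1-m}$ and $2^{m-1}$, where $m$ is the number of distinct dominant eigenvalues.
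\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\R^{n\times n}$ and let $y(t)=\e^{tA}y_0$ be the solution of the Ordinary Differential Equation (ODE)
\begin{equation}\label{ode}
y'(t)=Ay(t),\qquad y(0)=y_0\in\R^n\setminus\{0\}.
\end{equation}
Fix a norm on $\R^n$, and give real matrices and real row vectors the induced norms. If $y_0$ is replaced by $\widetilde y_0$, the new solution $\widetilde y$ satisfies
\[
\frac{\|\widetilde y(t)-y(t)\|}{\|y(t)\|}\le K(t,y_0)\,\frac{\|\widetilde y_0-y_0\|}{\|y_0\|},
\qquad
K(t,y_0):=\frac{\|\e^{tA}\|}{\|\e^{tA}\widehat y_0\|},
\]
where $\widehat y_0:=y_0/\|y_0\|$. No smaller factor works for all $\widetilde y_0$, and $K(t,y_0)$ is the \emph{pointwise condition number} of the problem $y_0\mapsto\e^{tA}y_0$. Perturbations of $A$ lead to a different problem, for which we refer to \cite{VanLoan,FM}.

Maset \cite{M0} found the asymptotic form $K_\infty(t,y_0)$ of $K(t,y_0)$ as $t\to+\infty$. In \cite{M1} he analyzed it for a generic real matrix, and applications are given in \cite{M2}. A rightmost real eigenvalue makes $K_\infty$ constant in time. For a rightmost complex conjugate pair, $K_\infty$ is the product of a constant \emph{oscillation scale factor} and a periodic \emph{oscillating term}.

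The principal result of \cite{M1}, in its Section 5, concerns this second case and the Euclidean norm. The maximum $G^{\max}$ and the minimum $G^{\min}$ in time of the oscillating term depend on $y_0$ through an angle $\gamma\in[0,\pi/2]$. They are shown to be monotonic in $\gamma$, and they are evaluated at $\gamma=0$ and $\gamma=\pi/2$. This gives four constants: the largest and smallest values, over $y_0$, of the maximum and of the minimum. At the other angles, which are those of almost all initial values, $G^{\max}$ and $G^{\min}$ are left as optimization problems. Their behavior for other norms and for non-generic matrices is not analyzed.

Our aim is to strengthen this result in three directions. Throughout, $y_0$ must have a non-zero component in the dominant modes, in the sense of Subsection \ref{secQ}.

\begin{itemize}
\item \emph{Every angle.} In the setting of \cite{M1}, Theorem \ref{euclid} gives $G^{\max}(\gamma)$ and $G^{\min}(\gamma)$ for all $\gamma$. Each is either an elementary expression or a rational function of a specified root of one quartic equation, under a square root. The result of \cite{M1} follows, with strict monotonicity in the non-degenerate cases. Arithmetic operations and square roots alone cannot give $G^{\max}$.
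\item \emph{Every norm.} For a dominant conjugate pair with a single longest Jordan chain, Theorem \ref{support} gives both extreme values exactly in any norm. Theorem \ref{additive} gives simple approximations of $G^{\max}$ and $1/G^{\min}$ with absolute error at most $1$. Theorem \ref{ranges} gives the optimal ranges of the constants that depend on the shape of the norm. It shows that the critical and supercritical cases of \cite{M1} have the same description in all norms.
\item \emph{Every real matrix.} With no assumption on the spectrum, the Jordan structure or the norm, Theorem \ref{four} determines three of the four constants. It bounds the fourth, and determines it when a real eigenvalue is dominant. Theorem \ref{mean} bounds the geometric mean in time of the oscillating term by an optimal constant that depends only on the number of dominant eigenvalues.
\end{itemize}
Outside the generic case, we do not obtain closed formulas for the extreme values of each individual $y_0$.

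Some of our tools are standard. The quartic is a secular equation of the kind that arises when a quadratic function is optimized on a sphere \cite{FG}. The products of planar sets in Section \ref{secnorm} are the Minkowski products of \cite{FMR}. The time average is estimated with an inequality of Akhtari and Vaaler \cite{AV}, which refines one of Dobrowolski and Smyth \cite{DS}.

\subsection{Plan of the paper}

We proceed from the general case to the particular one. Section \ref{secgen} treats arbitrary real matrices. Section \ref{secnorm} treats a dominant conjugate pair in an arbitrary norm. Section \ref{seceuc} specializes to the Euclidean norm and ends with examples. Section \ref{secconc} summarizes the results.

\section{The oscillating term for an arbitrary real matrix}\label{secgen}

\subsection{The matrices $Q(t)$ and $P$}\label{secQ}

Let $\eta$ be the largest real part of an eigenvalue of $A$. Let $M$ be the largest order of a Jordan block among the eigenvalues of real part $\eta$. We call \emph{dominant} the distinct eigenvalues $\lambda_j=\eta+\ii\omega_j$, $j=1,\dots,m$, that have a block of order $M$. With $\Pi_j$ the spectral projector of $\lambda_j$, set
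\[
P_j:=(A-\lambda_jI)^{M-1}\Pi_j,\qquad Q(t):=\sum_{j=1}^m\e^{\ii\omega_jt}P_j,\qquad P:=Q(0).
\]
The matrix $Q(t)$ is real, and the Jordan form gives
\begin{equation}\label{jordan}
\e^{tA}=\frac{t^{M-1}\e^{\eta t}}{(M-1)!}\,\bigl(Q(t)+o(1)\bigr),\qquad t\to+\infty .
\end{equation}
We call $y_0$ \emph{admissible} if $Py_0\neq0$. This excludes only a proper subspace.

The space $E:=P\R^n$ is invariant under $A$. Let $U(t)$ be the restriction of $\e^{t(A-\eta I)}$ to $E$. Since $AP_j=\lambda_jP_j$, we have $Q(t)=U(t)P$. Hence the group $\{U(t):t\in\R\}$ is bounded, and its closure $\cG$ is a compact abelian group of invertible maps of $E$.

The asymptotic form in the next lemma is due to \cite{M0}.

\begin{lemma}\label{asym}
For admissible $y_0$, let $K_\infty(t,y_0):=\|Q(t)\|/\|Q(t)\widehat y_0\|$. Then $K(t,y_0)/K_\infty(t,y_0)\to1$ as $t\to+\infty$, and
\[
\limsup_{t\to+\infty}K(t,y_0)=\sup_{t\in\R}K_\infty(t,y_0)=\max_{U\in\cG}\frac{\|UP\|}{\|UP\widehat y_0\|}.
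\]
The same holds with $\liminf$, $\inf$ and $\min$.
\end{lemma}

\begin{proof}
By compactness, $\|UP\widehat y_0\|$ and $\|UP\|$ are bounded and bounded away from zero on $\cG$. The first claim now follows from \eqref{jordan}. Take a convergent subsequence of $U(1),U(2),\dots$ and form differences of its indices. This gives times $t_l\to+\infty$ with $U(t_l)\to I$. Hence every element of $\cG$ is a limit of $U(t)$ along times tending to $+\infty$, which proves the rest.
\end{proof}

\subsection{The oscillation scale factor and the oscillating term}

For $x\in E$, let
\[
\|x\|_+:=\max_{U\in\cG}\|Ux\|,\qquad \|P\|_+:=\max_{U\in\cG}\|UP\|.
\]
The first is the usual invariant norm of a bounded group. We define the \emph{oscillation scale factor} and the \emph{oscillating term} by
\[
\OSF(y_0):=\frac{\|P\|_+}{\|P\widehat y_0\|_+},\qquad \OT(t,y_0):=\frac{K_\infty(t,y_0)}{\OSF(y_0)}.
\]
In the generic case these are the quantities of \cite{M1}, up to a constant factor given in Subsection \ref{secsets}.

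Let $\OT^{\max}(y_0)$ and $\OT^{\min}(y_0)$ be the supremum and the infimum of $\OT(t,y_0)$ over $t\in\R$. Following \cite{M1}, we consider the four constants
\begin{align*}
a^{\max\max}&:=\max_{y_0}\OT^{\max}(y_0), & a^{\min\max}&:=\min_{y_0}\OT^{\max}(y_0),\\
a^{\max\min}&:=\max_{y_0}\OT^{\min}(y_0), & a^{\min\min}&:=\min_{y_0}\OT^{\min}(y_0),
\end{align*}
where $y_0$ is admissible. The extrema exist, because $\OT^{\max}$ and $\OT^{\min}$ are continuous functions of the direction of $Py_0$.

\subsection{The numbers $p$, $p_0$, $q$ and $a$}

For $x\in E\setminus\{0\}$, let
\[
p(x):=\frac{\max_{U\in\cG}\|Ux\|}{\min_{U\in\cG}\|Ux\|},\qquad
p:=\max_xp(x),\qquad p_0:=\min_xp(x).
\]
Since $\cG$ is a group, $p$ is the largest operator norm of an element of $\cG$. Let $q$ be the largest operator norm of an element of $\cG$ when $E$ carries the quotient norm $\|x\|_*:=\min\{\|u\|:Pu=x\}$. Finally, let
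\[
a:=\frac{\min_{U\in\cG}\|UP\|}{\max_{U\in\cG}\|UP\|}.
\]
The following theorem relates these numbers to the four constants.

\begin{theorem}\label{four}
For every real matrix $A$ and every norm,
\[
a^{\max\max}=p,\qquad a^{\max\min}=1,\qquad a^{\min\min}=a\ge\max\Bigl\{\frac1p,\frac1q\Bigr\},
\]
and
\[
\max\{1,a\,p_0\}\le a^{\min\max}\le p_0 .
\]
If a real eigenvalue is dominant, i.e., if $m$ is odd, then $a^{\min\max}=1$.
\end{theorem}

\begin{proof}
With $x=Py_0$, we have $\OT(t,y_0)=\varphi(U(t))\,\psi_x(U(t))$, where
\[
\varphi(U):=\frac{\|UP\|}{\|P\|_+},\qquad \psi_x(U):=\frac{\|x\|_+}{\|Ux\|}.
\]
On $\cG$, the extreme values of $\varphi$ are $a$ and $1$, and those of $\psi_x$ are $1$ and $p(x)$. Evaluating the product at points where $\psi_x=1$, where $\varphi=1$ and where $\psi_x=p(x)$, we get
\begin{equation}\label{basic}
a\le\OT^{\min}(y_0)\le1,\qquad \max\{1,a\,p(x)\}\le\OT^{\max}(y_0)\le p(x).
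\end{equation}
This proves the bounds on $a^{\min\max}$.

Every non-zero $x\in E$ comes from an admissible $y_0$, and $\psi_{U'x}(U)=\psi_x(UU')$ for $U'\in\cG$. Thus, replacing $x$ by $U'x$, we can move an extreme point of $\psi_x$ to any point of $\cG$. Matching the two maxima gives $a^{\max\max}=p$. Matching the two minima gives $a^{\min\min}=a$.

Next, choose a unit vector $y_0$ with $\|Py_0\|_+=\|P\|_+$. Then $\OSF(y_0)=1$, and so $\OT=K_\infty\ge1$. With \eqref{basic}, this gives $a^{\max\min}=1$.

For $U_1,U_2\in\cG$, the identity $U_1P=(U_1U_2^{-1})U_2P$ gives $\|U_1P\|\le p\|U_2P\|$. Moreover, $\|UP\|$ is the norm of $U$ as a map from $(E,\|\cdot\|_*)$ to $(E,\|\cdot\|)$. Hence $U_1=U_2(U_2^{-1}U_1)$ gives $\|U_1P\|\le q\|U_2P\|$. This proves the lower bound on $a$.

If $\lambda_j$ is real, a non-zero column of $P_j=P\Pi_j$ lies in $E$ and is fixed by $\cG$. Then $p_0=1$.
\end{proof}

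\subsection{The time average}

The peaks of the oscillating term can reach $p$, which is arbitrarily large for non-normal matrices. The next theorem shows that they have a bounded effect on the average number of digits lost.

\begin{theorem}\label{mean}
For every real matrix, every norm and every admissible $y_0$, the following limit exists and satisfies
\[
\left|\lim_{T\to+\infty}\frac1T\int_0^T\log K(t,y_0)\,dt-\log\OSF(y_0)\right|\le(m-1)\log2 .
\]
For each $m$, the constant cannot be reduced, even for the Euclidean norm.
\end{theorem}

\begin{proof}
By Lemma \ref{asym}, we may replace $K$ by $K_\infty$. For $m=1$ we have $\OT\equiv1$, so let $m\ge2$.

Write $\omega_j=\ell_j\cdot\nu$, where $\ell_j\in\mathbb Z^d$ and the entries of $\nu\in\R^d$ are rationally independent. On the torus $(\R/2\pi\mathbb Z)^d$, define $\mathbf Q(\theta):=\sum_j\e^{\ii\ell_j\cdot\theta}P_j$, so that $Q(t)=\mathbf Q(t\nu)$. By the Kronecker--Weyl theorem, the values of $\mathbf Q$ are the matrices $UP$, $U\in\cG$. By the same theorem, the time average of $\log K_\infty$ exists and equals
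\begin{equation}\label{twoint}
\int\log\|\mathbf Q(\theta)\|\,d\theta-\int\log\|\mathbf Q(\theta)\widehat y_0\|\,d\theta ,
\end{equation}
where $d\theta$ is the normalized Haar measure.

We use \cite[Theorem 1.2]{AV}. If $F\ne0$ is a trigonometric polynomial on a torus with at most $m$ terms, its coefficients can be ordered as $c_0,\dots,c_{m-1}$ so that $|c_j|\le\binom{m-1}{j}\exp\int\log|F|\,d\theta$. Summing over $j$ gives
\[
\int\log|F|\,d\theta\ge\log\max|F|-(m-1)\log2 .
\]

Let $u$ be an admissible unit vector. Choose a row vector $f$ of norm one such that $F(\theta):=f\mathbf Q(\theta)u$ has maximum modulus $\|Pu\|_+$. Since $|F(\theta)|\le\|\mathbf Q(\theta)u\|$, we obtain
\[
\log\|Pu\|_+-(m-1)\log2\le\int\log\|\mathbf Q(\theta)u\|\,d\theta\le\log\|Pu\|_+ .
\]
Taking $u=\widehat y_0$ bounds the second integral in \eqref{twoint}. Taking $u$ with $\|Pu\|_+=\|P\|_+$ shows that the first integral lies between $\log\|P\|_+-(m-1)\log2$ and $\log\|P\|_+$. The estimate follows by subtraction.

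For optimality, let $J$ be a real skew-symmetric $m\times m$ matrix with eigenvalues $\ii(m+1-2j)$, $j=1,\dots,m$. By the binomial expansion of $\cos^{m-1}t$, there is a real unit vector $x$ with $x^T\e^{tJ}x=\cos^{m-1}t$. For $C>0$, take
\[
A=\begin{bmatrix}-1&Cx^T(J+I)\\0&J\end{bmatrix},\qquad y_0=\begin{bmatrix}0\\x\end{bmatrix}.
\]
Then $Q(t)(u_0,u)=(Cx^T\e^{tJ}u,\e^{tJ}u)$. Hence $\|Q(t)\|^2=1+C^2$ and
\[
\OT(t,y_0)^2=\frac{1+C^2}{1+C^2\cos^{2m-2}t}.
\]
As $C\to+\infty$, $\OT$ increases to $|\cos t|^{1-m}$, whose logarithm has mean $(m-1)\log2$.
\end{proof}

\section{The oscillating term for a conjugate pair and an arbitrary norm}\label{secnorm}

From now on, we assume that $m=2$ and that $P_1$ has rank one. In other words, the dominant eigenvalues form a pair $\eta\pm\ii\omega$, each with a single Jordan block of order $M$. We call this the \emph{conjugate pair case}. It contains the single complex case of \cite{M1}.

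\subsection{The sets $\cV$ and $\cW$}\label{secsets}

Let $\cK=-\cK$ be a compact subset of $\C$ that is not contained in a line. We write
\[
h_{\cK}(z):=\max_{\xi\in\cK}\re(\xi z),\qquad \cK^\circ:=\{z:h_{\cK}(z)\le1\}.
\]
The function $h_{\cK}$ is a norm on the real plane $\C$. Its maximum $h^+_{\cK}$ and its minimum $h^-_{\cK}$ on the unit circle are the circumradius and the inradius of the convex hull of $\cK$. The product $\cK_1\cK_2$ is the set of all products $\xi_1\xi_2$ with $\xi_1\in\cK_1$ and $\xi_2\in\cK_2$.

Multiplying $Q$ by a positive constant changes none of $K_\infty$, $\OSF$, $\OT$, $p$, $q$, $a$. So we may write $Q(t)=\re(\e^{\ii\omega t}vw)$, where $v$ is a right eigenvector and $w$ is a left eigenvector for $\eta+\ii\omega$. Define
\[
\cV:=\{fv:f\in\R^{1\times n},\ \|f\|\le1\},\qquad
\cW:=\{wu:u\in\R^n,\ \|u\|\le1\}.
\]
These sets are convex and symmetric. They have non-empty interior, because $v,\overline v$ are linearly independent and so are $w,\overline w$. We have
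\[
h_{\cV}(z)=\|\re(zv)\|,\qquad h_{\cW}(z)=\|\re(zw)\|.
\]
We scale $v$ and $w$ so that $h^+_{\cV}=h^+_{\cW}=1$. Replacing $(v,w)$ by $(\e^{\ii\theta}v,\e^{-\ii\theta}w)$, we also arrange that $1\in\cW$.

The map $z\mapsto\re(zv)$ identifies $\C$ with $E$. It turns $U(t)$ into multiplication by $\e^{\ii\omega t}$, $P$ into $w$, and the unit ball of $\|\cdot\|_*$ into $\cW$. Therefore
\[
\|Q(t)u\|=h_{\cV}(\e^{\ii\omega t}wu),\qquad \|Q(t)\|=h_{\cV\cW}(\e^{\ii\omega t}),
\]
and
\[
p=p_0=\frac1{h^-_{\cV}},\qquad q=\frac1{h^-_{\cW}},\qquad a=h^-_{\cV\cW}.
\]
With $\zeta:=w\widehat y_0=|\zeta|\e^{\ii\gamma}$, we obtain
\begin{equation}\label{OTpair}
\OSF(y_0)=\frac1{|\zeta|},\qquad
\OT(t,y_0)=\frac{h_{\cV\cW}(\e^{\ii\omega t})}{h_{\cV}(\e^{\ii(\omega t+\gamma)})}.
\end{equation}
Every angle $\gamma$ occurs for some $y_0$. We denote by $G^{\max}(\gamma)$ and $G^{\min}(\gamma)$ the maximum and the minimum of this oscillating term over $t$.

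In \cite{M1}, the left eigenvector is instead normalized to a vector $\widehat w$ of complex induced norm one. The oscillating term of \cite{M1} is therefore $\sigma$ times ours, where $\sigma:=\max\{|\widehat wu|:u\in\R^n,\ \|u\|=1\}$. The product $\OSF\cdot\OT$ is the same.

\subsection{The functions $G^{\max}$ and $G^{\min}$}

Both functions are determined by support functions.

\begin{theorem}\label{support}
In the conjugate pair case, for every norm and every $\gamma$,
\[
G^{\max}(\gamma)=h_{\cV^\circ\cV\cW}(\e^{-\ii\gamma}),\qquad
G^{\min}(\gamma)=\frac1{h_{\cV(\cV\cW)^\circ}(\e^{\ii\gamma})}.
\]
Consequently, for admissible $y_0$,
\begin{equation}\label{limits}
\limsup_{t\to+\infty}K(t,y_0)=h_{\cV^\circ\cV\cW}(1/\zeta),\qquad
\liminf_{t\to+\infty}K(t,y_0)=\frac1{h_{\cV(\cV\cW)^\circ}(\zeta)}.
\end{equation}
\end{theorem}

\begin{proof}
By homogeneity, $\e^{\ii\omega t}$ in \eqref{OTpair} may be replaced by an arbitrary $z\neq0$. Normalizing the denominator and setting $b=z\e^{\ii\gamma}$, we get
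\[
G^{\max}(\gamma)=\max_{b\in\cV^\circ}h_{\cV\cW}(b\,\e^{-\ii\gamma})=h_{\cV^\circ\cV\cW}(\e^{-\ii\gamma}).
\]
Normalizing the numerator instead, we get
\[
\frac1{G^{\min}(\gamma)}=\max_{z\in(\cV\cW)^\circ}h_{\cV}(z\e^{\ii\gamma})=h_{\cV(\cV\cW)^\circ}(\e^{\ii\gamma}).
\]
Lemma \ref{asym} now gives \eqref{limits}.
\end{proof}

\begin{remark}
The formulas \eqref{limits} do not depend on the normalization of $v$ and $w$. For the $1$-norm and the $\infty$-norm, $\cV$ and $\cW$ are polygons with at most $2n$ vertices. Each support function in \eqref{limits} is then a maximum over finitely many products of vertices.
\end{remark}

\subsection{How the extreme values depend on $y_0$}

Simple approximations follow from an elementary property of planar norms.

\begin{lemma}\label{planar}
Let $F$ be a norm on the real plane $\C$ with $F(1)=1$, and let $R$ be its maximum on the unit circle. Then $\bigl|F(z)-R\,|\im z|\bigr|\le|z|$ for all $z$.
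\end{lemma}

\begin{proof}
The triangle inequality gives $F(z)\le|\re z|+R\,|\im z|$. Choose $\psi$ with $F(\e^{\ii\psi})=R$. Applying $F$ to the identity
\[
\e^{\ii\psi}\sin\phi=\e^{\ii\phi}\sin\psi+\sin(\phi-\psi)
\]
gives $R\,|\sin\phi|\le F(\e^{\ii\phi})+1$ for every $\phi$. The lemma follows by homogeneity.
\end{proof}

Let $\cD:=\cV^\circ\cV$. Then $h_{\cD}(z)=\max_{b\ne0}h_{\cV}(bz)/h_{\cV}(b)$, and so
\begin{equation}\label{Dprop}
h_{\cD}(1)=1,\qquad h^+_{\cD}=p,\qquad G^{\max}(\gamma)=\max_{z\in\cW}h_{\cD}(z\e^{-\ii\gamma}).
\end{equation}

\begin{theorem}\label{additive}
In the conjugate pair case, for every norm and every $\gamma$,
\[
\Bigl|G^{\max}(\gamma)-p\,\|\im(\e^{-\ii\gamma}w)\|\Bigr|\le1,\qquad
\left|\frac1{G^{\min}(\gamma)}-\frac{|\sin\gamma|}{a}\right|\le1 .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{planar} to $h_{\cD}$ at the points $z\e^{-\ii\gamma}$, $z\in\cW$, which have modulus at most one. Maximizing over $z$ gives the first estimate.

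Since $1\in\cW$, we have $h_{\cV\cW}\ge h_{\cV}$. Hence $G^{\min}(0)\ge1$, and equality holds by Theorem \ref{four}. Thus the norm $F=h_{\cV(\cV\cW)^\circ}$ has $F(1)=1$. Its maximum on the unit circle is $1/a^{\min\min}=1/a$. Lemma \ref{planar} gives the second estimate.
\end{proof}

\subsection{The critical and supercritical cases}

Theorem \ref{four} expresses $a^{\max\max}$ and $a^{\max\min}$ in a way that is common to all norms. The other two constants are not determined by $p$ and $q$. The next theorem gives their best possible bounds. Let
\[
\overline a(p,q):=\sin\min\Bigl\{\frac\pi2,\ \arcsin\frac1p+\arcsin\frac1q\Bigr\}\le\frac1p+\frac1q .
\]

\begin{theorem}\label{ranges}
In the conjugate pair case, for every norm,
\begin{equation}\label{chain}
\max\Bigl\{\frac1p,\frac1q\Bigr\}\le a^{\min\min}\le\frac{a^{\min\max}}p\le\overline a(p,q).
\end{equation}
For all $p,q\ge1$, there are a $4\times4$ matrix and a norm for which both middle terms equal the left-hand side. There are also a $4\times4$ matrix and a norm for which both equal the right-hand side.
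\end{theorem}

\begin{proof}
The first two inequalities follow from Theorem \ref{four}, since $p_0=p$.

Let $\alpha:=\arcsin(1/p)$ and $\beta:=\arcsin(1/q)$. By \eqref{Dprop}, the set $\ii\cD/p$ lies in the unit disc and in the strip $|\im z|\le\sin\alpha$. A rotated copy of $\cW$ lies in the unit disc and in the strip $|\im z|\le\sin\beta$. For points $z_1,z_2$ of these two sets, with imaginary parts of modulus $s_1,s_2$, we have
\begin{align*}
|\im(z_1z_2)|&\le s_1\sqrt{1-s_2^2}+s_2\sqrt{1-s_1^2}\\
&=\sin(\arcsin s_1+\arcsin s_2)\le\overline a(p,q).
\end{align*}
Hence $a^{\min\max}=h^-_{\cD\cW}\le p\,\overline a(p,q)$.

For optimality, we first show that any two symmetric convex bodies $\cV,\cW$ of circumradius one can occur. Let $\|\cdot\|_{\cW}$ be the norm with unit ball $\cW$, and choose $C$ such that $Ch_{\cV}\ge\|\cdot\|_{\cW}$. On $\R^4=\C^2$, take
\[
\|(z_1,z_2)\|:=\max\{Ch_{\cV}(z_1),\|z_2\|_{\cW}\},\qquad
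A(z_1,z_2):=(-z_1+(1+\ii)z_2,\ \ii z_2).
\]
The eigenvalues of $A$ are $\pm\ii,-1,-1$, and $Q(t)(z_1,z_2)=(\e^{\ii t}z_2,\e^{\ii t}z_2)$. This vector has norm $Ch_{\cV}(\e^{\ii t}z_2)$, and $z_2$ fills $\cW$ as $(z_1,z_2)$ fills the unit ball. So the associated sets are $\cV$ and $\cW$.

Now let $\cV:=\{z:|z|\le1,\ |\im z|\le1/p\}$. If $\cW$ is the convex hull of $\pm1$ and the disc $|z|\le1/q$, then \eqref{Dprop} gives $G^{\max}(0)=\max\{1,p/q\}$. The first two inequalities in \eqref{chain} are then equalities.

If instead $\cW:=\{z:|z|\le1,\ |\im z|\le1/q\}$, then $\cV\cW$ contains the points $\pm\e^{\ii\phi}$ with $|\phi|\le\alpha+\beta$. Hence $a^{\min\min}=h^-_{\cV\cW}\ge\overline a(p,q)$, and the last two inequalities are equalities.
\end{proof}

In particular, in every norm,
\[
a^{\max\max}=p,\qquad \max\{1,p/q\}\le a^{\min\max}\le1+p/q .
\]
Thus the oscillating term has high peaks for \emph{some} initial value exactly when $p$ is large. It has high peaks for \emph{every} admissible initial value exactly when $p/q$ is large. For the Euclidean norm, these are the critical and the supercritical cases of \cite{M1}, as \eqref{pq} below shows.

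\section{The oscillating term for the Euclidean norm}\label{seceuc}

In this section, we remain in the conjugate pair case and use the Euclidean norm.

\subsection{Notations}

The parameters of \cite{M1} are
\[
V:=\frac{|v^Tv|}{v^Hv},\qquad W:=\frac{|ww^T|}{ww^H},
\]
and both lie in $[0,1)$. We have $2h_{\cV}(z)^2=|z|^2v^Hv+\re(z^2v^Tv)$, and a similar identity holds for $\cW$. Therefore
\begin{equation}\label{pq}
p^2=\frac{1+V}{1-V},\qquad q^2=\frac{1+W}{1-W},\qquad
\cW=\{x_1+\ii x_2:x_1^2+q^2x_2^2\le1\}.
\end{equation}
The boundary $\partial\cW$ is the ellipse considered in \cite{M1}, rescaled by $1/\sigma$ with $\sigma=\sqrt{(1+W)/2}$. The angle $\gamma$ is measured from its major axis. Its polar equation is
\[
\rho(\phi):=(\cos^2\phi+q^2\sin^2\phi)^{-1/2}.
\]

If $V=0$, then $\OT\equiv1$. We assume $V>0$ and set $k:=V/\sqrt{1-V^2}$, so that $2k=p-1/p$. When $V<W$, we also set
\[
\gamma_*:=\frac12\Bigl(\arcsin\frac VW-\arcsin V\Bigr).
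\]

For $c\in\C$, consider the real quadratic form $S_c(z):=|z|^2+\re(\overline cz^2)$. Up to a constant factor, $h_{\cV}(\e^{\ii\omega t}z)^2$ equals $S_c(z)$, where $c$ runs over the circle $|c|=V$ as $t$ varies. Hence the values of $\OT^2$ are the values on this circle of
\[
f(c):=\max_{z\in\cW}\frac{S_c(z)}{S_c(\e^{\ii\gamma})},\qquad |c|<1 .
\]

\subsection{The functions $g_+$ and $g_-$}

For a fixed $\gamma$, let
\[
d(z):=\im(z\e^{-\ii\gamma}),\qquad g_\pm(z):=\sqrt{|z|^2+k^2d(z)^2}\pm k|d(z)| .
\]
The next lemma is an algebraic form of the result of \cite{M1} for a fixed direction of perturbation.

\begin{lemma}\label{dir}
The maximum and the minimum of $S_c(z)/S_c(\e^{\ii\gamma})$ over $|c|=V$ are $g_+(z)^2$ and $g_-(z)^2$, respectively.
\end{lemma}

\begin{proof}
Write $z\e^{-\ii\gamma}=x+\ii d$. We need the extreme values of $S_V(b(x+\ii d))/S_V(b)$ over $b\ne0$. In the coordinates $(\re b,\im b/p)$, the form $S_V$ is a multiple of the squared Euclidean norm. In these coordinates, multiplication by $x+\ii d$ has the matrix
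\[
\begin{bmatrix}x&-pd\\ d/p&x\end{bmatrix}.
\]
Its singular values have product $|z|^2$ and difference $(p-1/p)|d|=2k|d|$. So they are $g_\pm(z)$.
\end{proof}

Taking $z=\rho(\gamma)\e^{\ii\gamma}$ shows that $f\ge\rho(\gamma)^2$. The value $\rho(\gamma)$ appears in \cite[Appendix B]{M1}, in a different normalization, as one of several branches of stationary values. The following lemma decides when it is the minimum.

\begin{lemma}\label{ray}
Let $\gamma\in[0,\pi/2]$. If $V\ge W$, or if $V<W$ and $\gamma\le\gamma_*$, then $G^{\min}(\gamma)=\rho(\gamma)$. If $V<W$ and $\gamma>\gamma_*$, then $f>\rho(\gamma)^2$ on the whole disc $|c|\le V$.
\end{lemma}

\begin{proof}
The set $\cW$ is given by $S_{-W}(z)\le1-W$. Hence $f(c)=\rho(\gamma)^2$ if and only if, for some $\kappa$, the form $\kappa S_{-W}-S_c$ is positive semidefinite and vanishes at $\e^{\ii\gamma}$. The forms with these two properties are the non-negative multiples of $2d(z)^2=S_{-\e^{2\ii\gamma}}(z)$. Comparing coefficients in $\kappa S_{-W}-S_c=sS_{-\e^{2\ii\gamma}}$ gives $\kappa=1+s$ and
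\begin{equation}\label{halfline}
c=-W+s(\e^{2\ii\gamma}-W),\qquad s\ge0 .
\end{equation}
This half-line meets the disc $|c|\le V$ if and only if it meets the circle $|c|=V$. It always does so when $V\ge W$.

When $V<W$, it does so exactly if $\chi:=\arg(\e^{2\ii\gamma}-W)$ is at most $\arcsin(V/W)$. The angle $\chi$ increases from $0$ to $\pi$ as $\gamma$ goes from $0$ to $\pi/2$. It satisfies $\chi\ge2\gamma$ and $\sin(\chi-2\gamma)=W\sin\chi$. So $\chi=\arcsin(V/W)$ corresponds to $\gamma=\gamma_*$.
\end{proof}

The minimum over time and the maximum over perturbations can be exchanged. This is the content of the second formula in the next theorem.

\begin{theorem}\label{minimax}
In the conjugate pair case, for the Euclidean norm and every $\gamma$,
\[
G^{\max}(\gamma)=\max_{z\in\cW}g_+(z),\qquad G^{\min}(\gamma)=\max_{z\in\cW}g_-(z).
\]
\end{theorem}

\begin{proof}
The first formula, and the inequality $\ge$ in the second, follow from Lemma \ref{dir}. Both sides of the second formula are even and $\pi$-periodic in $\gamma$, by the symmetries of $\cW$. So let $\gamma\in[0,\pi/2]$. If $G^{\min}(\gamma)=\rho(\gamma)$, equality is attained at $z=\rho(\gamma)\e^{\ii\gamma}$.

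Otherwise, by Lemma \ref{ray}, $V<W$ and $f>\rho(\gamma)^2$ on the disc $|c|\le V$. Let $c_0$ minimize $f$ on this disc. Let $z_0\in\partial\cW$ maximize $S_{c_0}$ on $\cW$, and set
\[
f_0(c):=\frac{S_c(z_0)}{S_c(\e^{\ii\gamma})}.
\]
Since $f_0(c_0)=f(c_0)>\rho(\gamma)^2$, we have $d(z_0)\ne0$.

The maximum of $S_c$ on $\cW$ is the largest eigenvalue of a symmetric $2\times2$ matrix that depends affinely on $c$. This eigenvalue is simple unless $c=-W$, and $-W$ lies outside the disc. By first-order perturbation theory, $f$ is differentiable at $c_0$ and has the same gradient there as $f_0$.

We claim that $c_0$ also minimizes $f_0$ on the disc. Suppose that $f_0(c_1)<f_0(c_0)$ with $|c_1|\le V$. On the segment from $c_0$ to $c_1$, the function $f_0$ is linear fractional and has no pole. So its derivative at $c_0$ in the direction $c_1-c_0$ is negative. The same then holds for $f$, which contradicts the choice of $c_0$.

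Thus the affine function $c\mapsto S_c(z_0)-f_0(c_0)S_c(\e^{\ii\gamma})$ is non-negative on the disc and vanishes at $c_0$. It is not identically zero, since that would give $z_0^2=f_0(c_0)\e^{2\ii\gamma}$ and hence $d(z_0)=0$. Therefore $|c_0|=V$. By Lemma \ref{dir},
\[
G^{\min}(\gamma)^2=f(c_0)=f_0(c_0)=g_-(z_0)^2 . \qedhere
\]
\end{proof}

\begin{remark}
Consider the two discs with centers $\pm\ii kg\,\e^{\ii\gamma}$ whose boundaries pass through $\pm g\,\e^{\ii\gamma}$. Theorem \ref{minimax} says that $G^{\max}(\gamma)$ is the least $g$ for which $\cW$ lies in their intersection. Likewise, $G^{\min}(\gamma)$ is the least $g$ for which $\cW$ lies in their union.
\end{remark}

\subsection{The extreme values for every angle}

Let
\begin{align*}
\Phi_\gamma(r)&:=r-k^2r^2\left(\frac{\sin^2\gamma}{1-r}+\frac{\cos^2\gamma}{q^2-r}\right),\\
\Psi_\gamma(r)&:=\frac{\sin^2\gamma}{(1-r)^2}+\frac{\cos^2\gamma}{(1-r/q^2)^2}.
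\end{align*}
For $\gamma=0$, the terms containing $\sin\gamma$ are omitted. Differentiation gives
\[
\Phi_\gamma'=k^2(V^{-2}-\Psi_\gamma).
\]
So the stationary points of $\Phi_\gamma$ are the roots of
\begin{equation}\label{secular}
\Psi_\gamma(r)=V^{-2}.
\end{equation}
After clearing denominators, this is an equation of degree at most four.

Since $G^{\max}$ and $G^{\min}$ are even and $\pi$-periodic, the following theorem gives them for every admissible initial value.

\begin{theorem}\label{euclid}
Consider the conjugate pair case with the Euclidean norm and $V>0$. Let $\gamma\in[0,\pi/2]$.
\begin{itemize}
\item[1.] We have
\[
G^{\max}(\gamma)=\Phi_\gamma(r_+)^{-1/2}.
\]
For $\gamma>0$, $r_+$ is the only root of \eqref{secular} in $(0,1)$. For $\gamma=0$, $r_+=\min\{1,q^2(1-V)\}$.
\item[2.] If $V\ge W$, or if $V<W$ and $\gamma\le\gamma_*$, then
\[
G^{\min}(\gamma)=(\cos^2\gamma+q^2\sin^2\gamma)^{-1/2}.
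\]
\item[3.] If $V<W$ and $\gamma>\gamma_*$, then \eqref{secular} has a root in $(1,q^2)$. With $r_-$ the smallest such root,
\[
G^{\min}(\gamma)=\Phi_\gamma(r_-)^{-1/2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Point 2 is contained in Lemma \ref{ray}. For the other points, we drop the index $\gamma$ and write $z=x_1+\ii x_2$, so that $d(z)=-x_1\sin\gamma+x_2\cos\gamma$. For $g>0$, set
\[
L_g(z):=|z|^2+2kg\,d(z)-g^2 .
\]
If $d(z)\ge0$, then $L_g(z)$ has the sign of $g_+(z)-g$. If $d(z)\le0$, then $L_g(z)$ has the sign of $g_-(z)-g$.

For $r>0$ with $r\ne1,q^2$, define $\xi=\xi(r,g)=\xi_1+\ii\xi_2$ by
\[
\xi_1:=-\frac{kgr\sin\gamma}{1-r},\qquad \xi_2:=\frac{kgr\cos\gamma}{q^2-r}.
\]
Add $1-x_1^2-q^2x_2^2=0$ to $rL_g(z)$ and complete the squares. For $z\in\partial\cW$, this gives
\begin{equation}\label{squares}
rL_g(z)=1-g^2\Phi(r)-(1-r)(x_1-\xi_1)^2-(q^2-r)(x_2-\xi_2)^2 .
\end{equation}
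Differentiating $\Phi(r)/r$ gives
\begin{equation}\label{onell}
\xi_1^2+q^2\xi_2^2=g^2\bigl(\Phi(r)-r\Phi'(r)\bigr).
\end{equation}
The left-hand side of \eqref{onell} is positive. Therefore, if $r$ is a root of \eqref{secular}, then $\Phi(r)>0$ and
\begin{equation}\label{contact}
\xi\in\partial\cW\quad\text{and}\quad L_g(\xi)=0\qquad\text{for } g=\Phi(r)^{-1/2}.
\end{equation}

\underline{Point 1.} For $\gamma>0$, the function $\Psi$ increases from $1$ to $+\infty$ on $(0,1)$. So the root $r_+$ exists and is unique. Take $r=r_+$ and $g=\Phi(r)^{-1/2}$. By \eqref{squares} and \eqref{contact}, $L_g\le0$ on $\partial\cW$, with equality at $\xi$. Since $\cW=-\cW$, it follows that $g_+\le g$ on $\partial\cW$. Moreover, $g_+(\xi)\ge g$. Theorem \ref{minimax} gives $G^{\max}(\gamma)=g$.

For $\gamma=0$ and $q^2(1-V)<1$, the number $q^2(1-V)$ is a root in $(0,1)$, and the same argument applies.

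For $\gamma=0$ and $q^2(1-V)\ge1$, take $r=1$. Then $q>1$ and $\Phi'(1)\ge0$. The identity \eqref{squares} holds for any $\xi_1$, and \eqref{onell} holds without the term $\xi_1^2$. Hence $\Phi(1)>0$, and $q^2\xi_2^2\le1$ for $g=\Phi(1)^{-1/2}$. Choose $\xi_1$ so that $\xi\in\partial\cW$, and conclude as before.

\underline{Point 3.} Let $g:=G^{\min}(\gamma)$. By Lemma \ref{ray}, $g>\rho(\gamma)\ge1/q$. By Theorem \ref{minimax}, $g_-$ attains its maximum $g$ on $\cW$ at some point $z_0=x_1+\ii x_2\in\partial\cW$. We have $d(z_0)\ne0$, since otherwise $g=\rho(\gamma)$. Changing the sign of $z_0$ if necessary, we assume $d(z_0)<0$.

Then $L_g(z_0)=0$, and $L_g\le0$ on $\partial\cW$ near $z_0$. So there is a Lagrange multiplier $\mu$ such that
\begin{equation}\label{lagrange}
x_1-kg\sin\gamma=\mu x_1,\qquad x_2+kg\cos\gamma=\mu q^2x_2 .
\end{equation}
Multiply these equations by $x_1$ and $x_2$, and add. Using $L_g(z_0)=0$, we find
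\[
\mu=|z_0|^2+kg\,d(z_0)=\tfrac12\bigl(|z_0|^2+g^2\bigr).
\]
Since $1/q<g=g_-(z_0)<|z_0|\le1$, the number $r:=1/\mu$ lies in $(1,q^2)$. The equations \eqref{lagrange} say that $z_0=\xi(r,g)$. Now \eqref{squares} gives $g^2\Phi(r)=1$, and then \eqref{onell} gives $\Phi'(r)=0$. Thus $r$ is a root of \eqref{secular} and $g=\Phi(r)^{-1/2}$.

Suppose that there is another root $r'\in(1,r)$. Since $\Psi$ is strictly convex on $(1,q^2)$, we have $\Phi'>0$ on $(r',r)$. Hence $g':=\Phi(r')^{-1/2}>g$. By \eqref{contact}, the point $\xi':=\xi(r',g')$ lies on $\partial\cW$ and $L_{g'}(\xi')=0$. Moreover,
\[
d(\xi')=kg'r'\left(\frac{\sin^2\gamma}{1-r'}+\frac{\cos^2\gamma}{q^2-r'}\right).
\]
The expression in parentheses is an increasing function of $r'$ on $(1,q^2)$. It is negative at $r$, because $d(z_0)<0$. Therefore $d(\xi')<0$, and so $g_-(\xi')=g'>g$. This contradicts Theorem \ref{minimax}. Hence $r=r_-$.
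\end{proof}

The result of \cite{M1} is a consequence, in a slightly stronger form.

\begin{corollary}\label{mono}
Under the assumptions of Theorem \ref{euclid}, suppose also that $W>0$. On $[0,\pi/2]$, $G^{\max}$ is strictly increasing and $G^{\min}$ is strictly decreasing. Their values at the endpoints are
\[
G^{\max}\Bigl(\frac\pi2\Bigr)=p,\qquad G^{\min}(0)=1,\qquad G^{\min}\Bigl(\frac\pi2\Bigr)=\max\Bigl\{\frac1p,\frac1q\Bigr\},
\]
and
\[
G^{\max}(0)=
\begin{cases}
p/q&\text{if }q^2(1-V)\le1,\\[2pt]
\bigl(1-k^2/(q^2-1)\bigr)^{-1/2}&\text{if }q^2(1-V)\ge1 .
\end{cases}
\]
\end{corollary}

\begin{proof}
For $\gamma=\pi/2$, the roots of \eqref{secular} are $1\pm V$. The endpoint values follow by substitution in Theorem \ref{euclid}.

The sign of $\Phi_\gamma'$ shows that $G^{\max}(\gamma)^{-2}=\sup_{0<r<1}\Phi_\gamma(r)$, and the supremum is attained when $\gamma>0$. For each $r\in(0,1)$, $\Phi_\gamma(r)$ is strictly decreasing in $\gamma$, because $q>1$. Hence $G^{\max}$ is strictly increasing.

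By Theorem \ref{minimax},
\[
G^{\min}(\gamma)=\max_{|\phi|\le\pi/2}\rho(\phi)\,\tau(\gamma-\phi),\qquad
\tau(\phi):=\sqrt{1+k^2\sin^2\phi}-k|\sin\phi| .
\]
Both $\rho$ and $\tau$ are strictly decreasing functions of $|\sin\phi|$. Replacing $\phi$ by $\min\{|\phi|,\gamma\}$ decreases neither factor, so there is a maximizer $\phi\in[0,\gamma]$. Let $0\le\gamma'<\gamma$ and $\phi':=\phi\gamma'/\gamma$. Then $0\le\phi'\le\phi$ and $0\le\gamma'-\phi'\le\gamma-\phi$, and at least one of the two upper inequalities is strict. Thus $G^{\min}(\gamma')>G^{\min}(\gamma)$.
\end{proof}

Multiplied by $\sigma=\sqrt{(1+W)/2}$, these four values are those of \cite{M1}. The condition $q^2(1-V)\le1$ is the condition $Q_1\ge1$ of that paper.

\begin{remark}\label{galois}
The endpoint values involve only square roots, but no such formula exists for $G^{\max}$ at a general angle. Take $V^2=1/2$, $W=1/3$ and $\gamma=\pi/4$. With $x=2(1-r)$, equation \eqref{secular} becomes
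\[
x^4+4x^3-x^2-4x-4=0 .
\]
This polynomial has no rational root. Modulo $7$, it equals $(x+3)(x^3+x^2+3x+1)$, and the cubic factor is irreducible. So the quartic is irreducible over $\mathbb Q$, and its Galois group contains $A_4$. In particular, $\mathbb Q$ is the only proper subfield of $\mathbb Q(r_+)$.

For rational $c$, the numerator of $\Phi_\gamma-c$ is a non-zero rational polynomial of degree at most three, so it cannot vanish at $r_+$. Hence $\Phi_\gamma(r_+)$ generates $\mathbb Q(r_+)$. Since the order of the Galois group is divisible by $3$, $G^{\max}(\pi/4)$ cannot be obtained by arithmetic operations and square roots.
\end{remark}

\subsection{Examples}

\underline{First example.} The first test matrix of \cite{M1} is
\[
A=\begin{bmatrix}1&0&-2\\1&-1&0\\1&0&-1\end{bmatrix}.
\]
Its eigenvalues are $\pm\ii$ and $-1$. Before normalization, $v=(1+\ii,1,1)^T$ and $w=(-\ii,0,1+\ii)$. So $V=1/\sqrt2$, $W=\sqrt5/3$ and $\gamma_*\approx0.232$.

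For $y_0=(1,0,0)^T$, we have $\OSF(y_0)=(1+\sqrt5)/2$ and $\cos2\gamma=1/\sqrt5$, so that we may take $\gamma\approx0.554$. The endpoint values alone place $G^{\max}(\gamma)$ between $1.098$ and $2.415$, and $G^{\min}(\gamma)$ between $0.414$ and $1$. Points 1 and 3 of Theorem \ref{euclid} give $r_+\approx0.5108$ and $r_-\approx1.5996$. Hence $G^{\max}(\gamma)\approx1.731$ and $G^{\min}(\gamma)\approx0.642$, and
\[
\limsup_{t\to+\infty}K(t,y_0)\approx2.801,\qquad \liminf_{t\to+\infty}K(t,y_0)\approx1.039 .
\]

\medskip
\underline{Second example.} Keep $A$ and $y_0$, but use the $\infty$-norm. Without normalization, $\cV$ has the vertices $\pm1,\pm(1+\ii)$. Both $\cV^\circ$ and $\cW$ have the vertices $\pm1,\pm(1+2\ii)$, and $\zeta=-\ii$. By \eqref{limits}, $\limsup K(t,y_0)$ is the largest imaginary part of a product of three vertices, one from each polygon. It is attained by $(1+2\ii)^2=-3+4\ii$, and it equals $4$.

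\medskip
\underline{Third example.} The monotonicity in Corollary \ref{mono} does not hold in every norm. Take $A=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and the $\infty$-norm. The normalized set $\cW$ has the vertices $\pm1,\pm\ii$, and the convex hull of $\cD$ has the vertices $\pm1\pm\ii$. Theorem \ref{support} gives $G^{\max}(\gamma)=|\cos\gamma|+|\sin\gamma|$, which is not monotonic on $[0,\pi/2]$.

\section{Conclusion}\label{secconc}

We have studied the extreme values in time of the asymptotic pointwise condition number of the real ODE \eqref{ode}, for admissible initial values. The results are the following.

\begin{itemize}
\item In the conjugate pair case with the Euclidean norm, both extreme values are now explicit for every such initial value (Theorem \ref{euclid}). They come from an exchange of minimum and maximum (Theorem \ref{minimax}) and from the single equation \eqref{secular}.
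\item In the conjugate pair case with an arbitrary norm, they are given by support functions (Theorem \ref{support}), and they admit the approximations of Theorem \ref{additive}. Monotonicity in the angle can fail. The critical and supercritical cases are nevertheless governed by $p$ and $p/q$ in all norms (Theorem \ref{ranges}).
\item For every real matrix and every norm, the oscillating term has supremum $p$ and infimum $a$ over all times and initial values (Theorem \ref{four}). Its geometric mean in time lies between $2^{1-m}$ and $2^{m-1}$, however non-normal the matrix is (Theorem \ref{mean}).
\end{itemize}

When $m$ is even and the conjugate pair case does not hold, we have only bounded $a^{\min\max}$. We leave its exact value open.

\begin{thebibliography}{99}

\bibitem{AV} S.~Akhtari and J.~D.~Vaaler. Lower bounds for Mahler measure that depend on the number of monomials. International Journal of Number Theory, 15 (2019). arXiv:1810.12413.

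\bibitem{DS} E.~Dobrowolski and C.~Smyth. Mahler measures of polynomials that are sums of a bounded number of monomials. International Journal of Number Theory, 13 (2017) no. 6, 1603--1610.

\bibitem{FM} A.~Farooq and S.~Maset. How perturbations in the matrix of linear systems of ordinary differential equations propagate along solutions. Journal of Computational and Applied Mathematics (2022).

\bibitem{FMR} R.~T.~Farouki, H.~P.~Moon and B.~Ravani. Minkowski geometric algebra of complex sets. Geometriae Dedicata, 85 (2001), 283--315.

\bibitem{FG} G.~E.~Forsythe and G.~H.~Golub. On the stationary values of a second-degree polynomial on the unit sphere. Journal of the Society for Industrial and Applied Mathematics, 13 (1965), 1050--1068.

\bibitem{M0} S.~Maset. Asymptotic condition numbers for linear ordinary differential equations. arXiv preprint.

\bibitem{M1} S.~Maset. Asymptotic condition numbers for linear ordinary differential equations: the generic real case. arXiv:2601.02079 (2026).

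\bibitem{M2} S.~Maset. A long-time relative error analysis for linear ordinary differential equations with perturbed initial value. arXiv preprint.

\bibitem{VanLoan} C.~Van Loan. The sensitivity of the matrix exponential. SIAM Journal on Numerical Analysis, 14 (1977) no. 6, 971--981.

\end{thebibliography}

\end{document}
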